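\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\lp}{\lambda^{+}}
\newcommand{\lm}{\lambda^{-}}
\newcommand{\ur}{\underline{r}}

\begin{document}
\title{Predicting from Few Findings per Patient: A Neyman--Pearson
Lemma for Interpretable Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A medical alarm is easier to act upon when a few entries of the
patient's record justify it. We call a classifier $K$-explainable if
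each of its alarms is implied by $K$ features, which may differ among
patients. This class contains Joint Clustering and Classification
(JCC) with $K$-sparse classifiers and any number of clusters. We prove
that, when features are independent within each class, one explicit
test competes with the whole class. The likelihood ratio of a
patient's $k$ strongest findings, corrected for their selection, is
$k$-explainable, and its risk exceeds that of any $K$-explainable
classifier by at most $K/\sqrt{2k}$. The bound holds for every
dimension, all feature distributions and all misclassification costs.
Against $L$ clusters, a variant of the test needs
$k=\Theta(K\min\{K,\log L\})$ findings at a fixed small tolerance, and
this order is tight. We then allow $M$ hidden clusters of elevated risk
in the positive class, and construct in polynomial time a classifier
that comes within $\eps$ of every $K$-explainable one with explanations
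of length $K\cdot\mathrm{poly}(\log M,1/\eps)$. The linear dependence
on $K$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

An Electronic Health Record (EHR) holds hundreds or thousands of
features, while a physician who receives an alert can review only a
few. A useful predictor should therefore point to a short list of
findings that account for the alert. The list cannot be the same for
everyone, since patients become ill for different reasons.

Brisimi et al.~\cite{brisimi} study two such predictors of
hospitalization. The first, $K$-LRT~\cite{dai}, multiplies the $K$
largest single-feature likelihood ratios of each patient. The second,
{\em Joint Clustering and Classification (JCC)}, splits the
hospitalized patients into $L$ clusters and fits a sparse linear
classifier to each one. JCC requires non-convex optimization, whereas
$K$-LRT requires only counting. Yet on their two datasets $4$-LRT
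attains an Area Under the ROC Curve (AUC) of $75.78\%$ and $78.74\%$,
against $77.06\%$ and $79.24\%$ for the best JCC model. The authors
find this surprising. They also observe that random forests do better
than both methods.

These experiments leave a basic question open. Among {\em all}
classifiers that justify each alarm with a few features, which is the
most accurate? Without a limit on the explanation, the Neyman--Pearson
lemma tells us to threshold the likelihood ratio. With the limit, we
face a class of Vapnik--Chervonenkis (VC) dimension at least
$\binom{D}{K}$, where $D$ is the number of features.

We answer this question, up to an increase in explanation length that
does not depend on $D$. We do so for the naive Bayes model behind
$K$-LRT and for a model with hidden clusters of the kind that motivates
JCC.

\subsection{Contributions and Organization}

After reviewing earlier work in Section~\ref{sec:related}, we introduce
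in Section~\ref{sec:lrt} the {\em censored $k$-LRT}. It walks down a
fixed checklist, stops at the patient's $k$th positive answer, and
thresholds the likelihood ratio of what it has seen. Our main result,
Theorem~\ref{thm:main}, says that no $K$-explainable classifier
improves on its risk by more than $K/\sqrt{2k}$. Guarantees for the ROC
curve and for finite training sets follow.

Section~\ref{sec:jcc} determines what clusters contribute under naive
Bayes. We show that $L$ clusters with $K$ features each can be replaced
by one test with $O(K\log L)$ findings, and we prove matching lower
bounds.

In Section~\ref{sec:hidden} the positive class consists of hidden
clusters, so its features are dependent. We extend the main result to
this model. We also reduce the explanation length from quadratic to
linear in $K$, using a random network whose paths are the explanations.
Table~\ref{tab:summary} collects the rates. We conclude in
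Section~\ref{sec:concl} and give all proofs in the appendices.

\begin{table}[ht]
\centering
\caption{Explanation length needed, in the worst case, to come within a
fixed small tolerance of a competitor under naive Bayes ($L\ge2$).}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Competitor & Method & Length\\
\midrule
any $K$-explainable & censored LRT & $\Theta(K^2)$\\
JCC, $L$ clusters, $K$-sparse & censored LRT with a panel &
$\Theta(K\min\{K,\log L\})$\\
any $K$-explainable & random network & $\Theta(K)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notation:} A record is $\bx=(x_1,\ldots,x_D)$. We identify a
classifier $\phi$ with the set of records on which it raises an alarm.
Logarithms are natural, and constants in $O(\cdot)$ are absolute unless
a tolerance has been fixed. The Hellinger distance is given by
$h(U,V)^2=\sum_v(\sqrt{U(v)}-\sqrt{V(v)})^2$. ``Increasing'' is meant
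in the weak sense, and coordinatewise for functions of a record. A
distribution $V$ {\em dominates} $U$ if $\E_Vf\ge\E_Uf$ for all
increasing $f$. Domination is preserved by products and mixtures, and
it holds for a single ordered feature whenever $V/U$ is increasing.

\section{Related Work}\label{sec:related}

$K$-LRT was introduced as a heuristic in~\cite{dai}. The guarantees
in~\cite{brisimi} concern convergence and generalization for JCC, and
do not compare either method with the best interpretable classifier.
Fitting unions of halfspaces to arbitrary data is
NP-hard~\cite{gottlieb}. Sufficient explanations of a {\em given}
naive Bayes or additive classifier are computed
in~\cite{marques,bassan}, whereas we choose the classifier so that its
explanations are short. Optimal selection of a feature set common to
all samples has been studied in asymptotic rare/weak
models~\cite{donoho,moryoussef}. We know of no earlier guarantee
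against all $K$-explainable classifiers for general product
distributions.

In economics, these classifiers appear as rules for a listener who can
verify a limited amount of evidence~\cite{glazer}. For identically
distributed binary signals and $k=1$, our test is the rule of Fishman
and Hagerty~\cite{fishman}, under which the first favorable signal in a
fixed order is disclosed. The information in the largest observations
of an i.i.d.\ sample is analyzed in~\cite{ditillio}.

In complexity theory, they are DNF formulas of width $K$. For
identically distributed bits, the quadratic gap between width and
number of observations is known from work on approximating majority and
on the coin problem~\cite{odonnell,cohen}. The structure theorems of
Friedgut and Hatami~\cite{friedgut,hatami} approximate such a formula
using a number of features exponential in $K$. We match only its risk,
and obtain a quadratic bound.

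Several of our tools have earlier sources. Lemma~\ref{lem:couple} is a
one-sided form of the observation that local couplings fool DNF
formulas~\cite{alekseev}. Lemma~\ref{lem:mart} is a variant of the
Hellinger process~\cite{jacod}. Lemma~\ref{lem:union} adapts Kane's
argument for unions of halfspaces on the uniform cube~\cite{kane} to
sparse rules and arbitrary product distributions. Appendix~\ref{app:net}
uses Huber's clipped likelihood ratios~\cite{huber}. Its network is a
layered variant of the Telescope construction of Chaidos et
al.~\cite{alba}, which certifies a large total weight by exhibiting few
items.

\section{Explainable Classifiers and Censored $k$-LRT}\label{sec:lrt}

\subsection{The model}

As in~\cite{brisimi}, features are quantized. Feature $j$ takes values
in a finite set $\X_j$ of at least two {\em levels}, and
$n=\sum_j|\X_j|$. Negative (non-hospitalized) records have distribution
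$P$ and positive records have distribution $Q$. Until
Section~\ref{sec:hidden} we assume the naive Bayes model
\[
P=P_1\times\cdots\times P_D,\qquad Q=Q_1\times\cdots\times Q_D,
\]
with all probabilities positive, and we put $\rho_j=Q_j/P_j$. Given
weights $\lp,\lm>0$ with $\lp+\lm=1$, which reflect prevalence and
costs, the {\em risk} of $\phi$ is
\[
R(\phi)=\lm P(\phi)+\lp(1-Q(\phi)).
\]
We write $R(\phi;U)$ when another distribution $U$ takes the place of
$Q$.

\begin{defn}
A classifier $\phi$ is {\em $K$-explainable} if for every $\bx\in\phi$
there is a set $S$ of at most $K$ features such that every record that
agrees with $\bx$ on $S$ belongs to $\phi$.
\end{defn}

Thus, an alarm can be verified without opening the rest of the record.
Examples include rule sets with $K$ conditions per rule, decision trees
of depth $K$, and $K$-LRT. Any union of $K$-explainable classifiers is
$K$-explainable. This covers the decision rule that the JCC objective
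trains, which raises an alarm when at least one of $L$ linear
classifiers, each using $K$ features, is positive. By a JCC classifier
we always mean this rule. (The testing procedure in~\cite{brisimi} can
also select a cluster by a separate score, and that selection may
involve further features.)

\subsection{The censored test}

The original $K$-LRT can be useless. If there are many identically
distributed binary features, almost every patient has $K$ of them at
the riskier level, so almost all patients receive the same score. The
score ignores how long one had to search for the findings. We correct
for this by fixing the order of the search.

Order each $\X_j$ so that $\rho_j$ is increasing.
Algorithm~\ref{alg:train} builds a checklist of $\bar t=n-D$ questions
of the form ``is $x_j=v$?'' It always takes next the question whose
positive answer is the strongest evidence, given negative answers to
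the earlier questions about that feature.

\begin{algorithm}[ht]
\caption{Building the checklist}\label{alg:train}
\begin{algorithmic}
\STATE {\bfseries Initialization:} $T_j(0)=\X_j$ for all $j$.
Throughout, let
\[
c_j(t)=\frac{Q_j(T_j(t))}{P_j(T_j(t))},\qquad
a_j(t)=\max_{v\in T_j(t)}\frac{\rho_j(v)}{c_j(t)}.
\]
\FOR{$t=1,\ldots,\bar t$}
\STATE Among the features with $|T_j(t-1)|\ge2$, let $j_t$ maximize
$a_j(t-1)$.
\STATE Let $v_t$ be the highest level in $T_{j_t}(t-1)$, and let
$r_t=a_{j_t}(t-1)$.
\STATE Set $T_{j_t}(t)=T_{j_t}(t-1)\setminus\{v_t\}$, and
$T_j(t)=T_j(t-1)$ for $j\ne j_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A record has a {\em finding} at position $t$ if $x_{j_t}=v_t$.
Algorithm~\ref{alg:test} classifies it by its first $k$ findings. We
denote the resulting classifier by $\psi_k$.

\begin{algorithm}[ht]
\caption{Censored $k$-LRT}\label{alg:test}
\begin{algorithmic}
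\STATE Let $\tau=\tau(\bx)$ be the position of the $k$th finding, or
$\bar t$ if there are fewer than $k$.
\STATE Let $S(\bx)$ be the set of features with a finding at a position
$t\le\tau$, and compute
\[
\Lambda(\bx)=\prod_{j\in S(\bx)}\rho_j(x_j)\prod_{j\notin S(\bx)}c_j(\tau).
\]
\STATE If $\lp\Lambda(\bx)\ge\lm$, raise an alarm and report the
findings in $S(\bx)$.
\end{algorithmic}
\end{algorithm}

The second product is a discount that depends only on $\tau$. It
accounts for the negative answers, so one might expect these to be part
of the explanation. The next proposition, proved in
Appendix~\ref{app:mono}, shows that they are not needed.

\begin{prop}\label{prop:mono}
If $y_j\ge x_j$ for all $j\in S(\bx)$, then
$\Lambda(\by)\ge\Lambda(\bx)$. In particular, $\Lambda$ is increasing
and every classifier $\{\Lambda\ge\theta\}$ is $k$-explainable.
\end{prop}

\subsection{Performance guarantees}

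We can now state the main result. Its proof is in
Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
For all product distributions $P,Q$, all weights $\lambda^{\pm}$, all
$k,K\ge1$ and every $K$-explainable classifier $\phi$,
\[
R(\psi_k)\le R(\phi)+\frac{K}{\sqrt{2k}}.
\]
\end{thm}

No sparsity is assumed: every feature may be informative, and rare and
common features may be mixed in any way. The theorem can also be read
as a lower bound. The number $R(\psi_k)-K/\sqrt{2k}$, which is easy to
estimate, bounds the risk of every $K$-explainable method from below.

The score $\Lambda$ does not depend on the weights, so the guarantee
holds along the entire ROC curve. As usual, we interpolate ROC curves
linearly. The next two corollaries are proved in
Appendix~\ref{app:cor}.

\begin{cor}\label{cor:roc}
Let $\eps=K/\sqrt{2k}$. If a $K$-explainable classifier has false alarm
rate $\alpha$ and detection rate $\beta$, then the ROC curve of
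$\Lambda$ is at least $\beta-\eps$ at $\min\{1,\alpha+\eps\}$. If all
upper level sets of a score are $K$-explainable, then its AUC exceeds
that of $\Lambda$ by at most $2\eps$.
\end{cor}

Suppose now that $P$ and $Q$ are unknown and that we have $N$
independent records from each class. Estimate the probability of a
level of feature $j$ that occurs $N_v$ times by $(N_v+1)/(N+|\X_j|)$.
Let $\hat\psi_k$ be the test built from these estimates, and let
$R^*_K$ be the least risk of a $K$-explainable classifier.

\begin{cor}\label{cor:learn}
We have $\E R(\hat\psi_k)\le R^*_K+K/\sqrt{2k}+\sqrt{2n/N}$. Moreover,
let $k\ge K$ and $\eps,\xi\in(0,1)$, and suppose that every level has
probability at least $\mu$ in both classes. Then
$N=O(k^2\mu^{-1}\eps^{-2}\log(n/\xi))$ suffices for
$R(\hat\psi_k)\le R^*_K+K/\sqrt{2k}+2\eps$ to hold with probability at
least $1-\xi$.
\end{cor}

Hence counting and sorting, on a sample of size linear or even
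logarithmic in $D$, compete with a class of VC dimension at least
$\binom DK$.

\section{Comparison with JCC}\label{sec:jcc}

\subsection{A bounded number of clusters}

Theorem~\ref{thm:main} places no limit on the number of clusters. When
there are few, fewer findings suffice. Call a set of the form
$\{\bx:\sum_{j\in S}f_j(x_j)\ge\theta\}$, with $|S|\le K$, an {\em
additive $K$-rule}. A $K$-sparse linear classifier is such a rule under
any numerical coding of the levels.

We add one step to the test. Let the {\em panel} $J$ consist of the $k$
features with the largest $h(P_j,Q_j)$, or of all features if $D\le k$.
Let $\Lambda$ be the censored $k$-LRT score of the other features, and
let $\psi_k^J$ raise an alarm when
$\lp\Lambda(\bx)\prod_{j\in J}\rho_j(x_j)\ge\lm$. By
Proposition~\ref{prop:mono}, this classifier is $2k$-explainable. The
following theorem is proved in Appendix~\ref{app:jcc}.

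\begin{thm}\label{thm:jcc}
There is an absolute constant $C$ with the following property. If
$\eps\in(0,1/2]$ and
\[
k\ge C\,K\log(L+1)\,\eps^{-2}\log(1/\eps),
\]
then $R(\psi_k^J)\le R(\phi)+\eps$ for every union $\phi$ of $L$
additive $K$-rules.
\end{thm}

Under naive Bayes, then, even a globally optimal clustering saves at
most a factor of order $\log(L+1)$ in explanation length, at a fixed
tolerance, over a test that requires no optimization.

\subsection{Lower bounds}

One family of examples shows that all the rates in
Table~\ref{tab:summary} are tight. The proof is in
Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $K$ be even, $\ell=\min\{K,\log L\}\ge256$ and
$\lambda^{\pm}=1/2$. There is a naive Bayes model with identically
distributed binary features in which the following hold for all $k$ and
$L_1$.
\begin{enumerate}
\item[(a)] Some JCC classifier with at most $L$ clusters and $K$
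features per cluster has risk below $0.39$.
\item[(b)] The risks of $\psi_k$, of $\psi_k^J$, of the original
$k$-LRT on any subset of the features, and of any function of $k$ fixed
features are at least $\frac12-10\sqrt{k/(K\ell)}$.
\item[(c)] Every union of $L_1$ additive $k$-rules has risk at least
$\frac12-32\sqrt{k\log(L_1+1)/(K\ell)}$.
\item[(d)] Every $k$-explainable classifier has risk at least
$\frac12-8k/\sqrt{K\ell}$.
\end{enumerate}
\end{thm}

Parts (a) and (b) also bear on the interpretation of clusters. The
positive class in this model has no subtypes, and yet for large $\ell$
JCC is far more accurate than any single classifier of the same
sparsity. A gain in test accuracy from clustering is therefore not
enough to show that subtypes exist.

\section{Hidden Clusters and Explanations of Linear
Length}\label{sec:hidden}

We now let subtypes exist. The negative class is still one product
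distribution, but
\begin{equation}\label{eq:mix}
Q=\sum_{b=1}^M\pi_bQ^b,
\end{equation}
where $\pi$ is a probability vector and each $Q^b$ is a product
distribution with positive probabilities. We assume {\em elevated
risk}: each $\X_j$ has an order in which $Q^b_j/P_j$ is increasing for
every $b$. For indicator features, it is enough that no diagnosis is
rarer in a hospitalized cluster than in the negative class. For $M=1$
the assumption always holds. In this section the distributions and
$\pi$ are given.

\subsection{A vote among per-cluster tests}

Algorithm~\ref{alg:vote} combines per-cluster scores in such a way that
an alarm needs to cite only $m$ of them, however large $M$ is.

\begin{algorithm}[ht]
\caption{Voting, given scores $\Lambda^1,\ldots,\Lambda^M$ and an
integer $m$}\label{alg:vote}
\begin{algorithmic}
\STATE {\bfseries Training:} Independently for each $b$, draw the first
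$m$ points $E_{b,1}<\cdots<E_{b,m}$ of a unit-rate Poisson process.
\STATE {\bfseries Testing:} Test $(b,i)$ fires if
$m\lp\pi_b\Lambda^b(\bx)\ge\lm E_{b,i}$. Raise an alarm if at least $m$
tests fire.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:mix}
Assume \eqref{eq:mix} with elevated risk. Let $\eps\in(0,1/2]$,
$m=\lceil\eps^{-2}\rceil$ and $k\ge144K^2\eps^{-2}\log(4M/\eps)$, and
let $\Lambda^b$ be the censored $k$-LRT score for $(P,Q^b)$.
Algorithm~\ref{alg:vote} yields an $mk$-explainable classifier $\psi$
with $\E R(\psi)\le R^*_K+\eps$.
\end{thm}

The expectation is over the training step, after which $\psi$ is
deterministic. The proof is in Appendix~\ref{app:mix}.

\subsection{Reaching linear length}

By Theorem~\ref{thm:lower} with $\ell=K$, censored tests need order
$K^2$ findings, and JCC with $O(K)$ features per cluster needs
$e^{\Omega(K)}$ clusters. A different architecture avoids both costs.
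Consider a layered directed graph whose edges carry sets of findings
$(j,v)$. An edge is {\em open} for a patient who has one of its
findings, and the {\em network} fires if an open path joins the first
layer to the last. One finding per edge of the path is an explanation.
A network of polynomial size can represent exponentially many rules in
this way.

\begin{thm}\label{thm:net}
Assume \eqref{eq:mix} with elevated risk, and let $\eps\in(0,1/2]$. A
randomized algorithm constructs a vote $\psi$ of networks that is
$k$-explainable with
\[
k=O\big(K\eps^{-4}\log^3(M/\eps)\big)
\]
and satisfies $\E R(\psi)\le R^*_K+\eps$. Constructing $\psi$,
evaluating it and finding an explanation take
$\mathrm{poly}(n,M,K,1/\eps)$ operations on real numbers.
\end{thm}

The proof is in Appendix~\ref{app:net}. The dependence on $K$ is
optimal by Theorem~\ref{thm:lower}(a) and (d), already for $M=1$.

\section{Conclusions}\label{sec:concl}

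We studied the best accuracy available to classifiers that justify each
alarm with $K$ features. Under naive Bayes, the likelihood ratio of a
patient's strongest findings approaches it with $O(K^2)$ findings,
provided the score accounts for how the findings were selected. This
gives a theoretical basis to the idea behind $K$-LRT. We also
determined the saving offered by $L$ clusters, and showed that networks
of polynomial size attain explanations of linear length, even when the
positive class has hidden clusters.

The guarantees depend on the model, and we have not evaluated the
methods on patient data. Some restriction on dependence is unavoidable
for tests built from single-feature ratios: if the label is the parity
of two fair bits, all these ratios equal one, although a
$2$-explainable classifier is perfect. We leave open whether the
elevated risk assumption can be removed, and the optimal dependence on
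$\eps$.

\appendix

\section{Proof of Proposition~\ref{prop:mono}}\label{app:mono}

The number $c_j(t)$ is the $P_j$-average of $\rho_j$ over $T_j(t)$.
Hence it is nonincreasing in $t$, and $a_j(t)\ge1$, with equality when
$T_j(t)$ is a singleton. In particular, $r_t=\max_ja_j(t-1)\ge1$. Put
$\ur_t=\min_{s\le t}r_s$. We claim that
\begin{equation}\label{eq:wait}
a_j(t)\le\ur_t\qquad\text{for all }t\ge1\text{ and }j\ne j_t.
\end{equation}
Indeed, $a_j(t)=a_j(t-1)\le r_t$, which settles $t=1$. Let $t>1$ and
argue by induction. If $j_t=j_{t-1}$, then also
$a_j(t-1)\le\ur_{t-1}$. If $j_t\ne j_{t-1}$, then
$r_t=a_{j_t}(t-1)\le\ur_{t-1}$, so $\ur_t=r_t$. In both cases
\eqref{eq:wait} follows.

\begin{proof}[Proof of the proposition]
Let $\tau=\tau(\bx)$ and $\sigma=\tau(\by)$. Each feature in $S(\bx)$
gives $\by$ a finding no later than it gives one to $\bx$, so
$\sigma\le\tau$. With $c=\prod_jc_j(\sigma)$ and
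$u_j=\rho_j/c_j(\sigma)$, we have
\[
\Lambda(\by)=c\prod_{j\in S(\by)}u_j(y_j),\qquad
\Lambda(\bx)\le c\prod_{j\in S(\bx)}u_j(x_j).
\]
For $j\in S(\bx)\cap S(\by)$, $u_j(x_j)\le u_j(y_j)$. For
$j\in S(\by)$, with its finding at $s\le\sigma$,
\[
u_j(y_j)\ge\rho_j(y_j)/c_j(s-1)=r_s\ge\ur_\sigma\ge1.
\]
This finishes the proof if $S(\bx)\subseteq S(\by)$.

Otherwise, let $j\in S(\bx)\setminus S(\by)$. Then
$y_j\in T_j(\sigma)$, and so $x_j\in T_j(\sigma)$. As
$x_j\notin T_j(\tau)$, we get $\sigma<\tau$. Therefore $|S(\by)|=k$ and
$j_\sigma\in S(\by)$. In particular $j\ne j_\sigma$, and
\eqref{eq:wait} gives $u_j(x_j)\le\ur_\sigma$. Since
$|S(\by)\setminus S(\bx)|\ge|S(\bx)\setminus S(\by)|$, we conclude that
$\Lambda(\by)\ge\Lambda(\bx)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma says that a short explanation cannot exploit weak
evidence.

\begin{lem}\label{lem:couple}
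Let $U,V$ be product distributions with $V_j\le e^{\delta}U_j$ for all
$j$. If $\phi$ is $K$-explainable, then
$U(\phi)\ge e^{-K\delta}V(\phi)\ge V(\phi)-K\delta$.
\end{lem}

\begin{proof}
Write $U_j=e^{-\delta}V_j+(1-e^{-\delta})W_j$ for a distribution $W_j$.
Draw $\bx\sim V$ and, independently for each $j$, replace $x_j$ by a
draw from $W_j$ with probability $1-e^{-\delta}$. The result has
distribution $U$. If $\bx\in\phi$, a fixed explanation of $\bx$ is
untouched with probability at least $e^{-K\delta}$.
\end{proof}

The {\em cell} of $\bx$ is the set of records that give the same
answers as $\bx$ up to position $\tau(\bx)$. It is the product of the
sets $\{x_j\}$ for $j\in S(\bx)$ and $T_j(\tau)$ for $j\notin S(\bx)$.
The cells partition the records, and $\Lambda=Q(C)/P(C)$ on a cell $C$.
Let $\delta(\bx)=\log\ur_\tau$ if $|S(\bx)|=k$, and $\delta(\bx)=0$
otherwise. This has a constant value $\delta_C$ on each cell.

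If $|S(\bx)|<k$, the cell is a single record. If $|S(\bx)|=k$, then
$j_\tau\in S(\bx)$, and by \eqref{eq:wait} all single-feature ratios
between the product distributions $Q(\cdot|C)$ and $P(\cdot|C)$ are at
most $e^{\delta_C}$. In both cases Lemma~\ref{lem:couple} gives, for
$K$-explainable $\phi$,
\begin{equation}\label{eq:cell}
P(\phi|C)\ge Q(\phi|C)-K\delta_C.
\end{equation}
The second lemma says that, where $\delta_C$ is large, the classes have
essentially been separated already.

\begin{lem}\label{lem:mart}
$\E_P\big[\sqrt{\Lambda(\bx)}\,(1+\delta(\bx)^2/8)^k\big]\le1$.
\end{lem}

\begin{proof}
Let $\Lambda_t$ be the likelihood ratio of the first $t$ answers, so
that $\Lambda=\Lambda_\tau$. Define
\[
Z_t=\sqrt{\Lambda_t}\prod_{s\le t:\ x_{j_s}=v_s}
\Big(1+\frac{\log^2r_s}{8}\Big),\qquad Z_0=1.
\]
Condition on the first $t-1$ answers. If feature $j_t$ already has a
finding, then $Z_t=Z_{t-1}$. Otherwise answer $t$ is positive with
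probability $p=P_{j_t}(v_t)/P_{j_t}(T_{j_t}(t-1))$ under $P$, and
$q=r_tp$ under $Q$. Since
\[
1+\tfrac18\log^2r_t\le\cosh(\tfrac12\log r_t)=\frac{p+q}{2\sqrt{pq}},
\]
the conditional $P$-expectation of $Z_t/Z_{t-1}$ is
\[
\sqrt{pq}\,\big(1+\tfrac18\log^2r_t\big)+\sqrt{(1-p)(1-q)}
\le\frac{p+q}{2}+\frac{2-p-q}{2}=1.
\]
Thus $Z$ is a supermartingale, and $\E_PZ_\tau\le1$ because $\tau$ is a
bounded stopping time. If $|S(\bx)|=k$, the product in $Z_\tau$ has $k$
factors, each at least $1+\delta(\bx)^2/8$. Otherwise $\delta(\bx)=0$
and the product is at least one.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\mu_C=\min\{\lm P(C),\lp Q(C)\}$, so that
$R:=R(\psi_k)=\sum_C\mu_C$. By \eqref{eq:cell},
\[
R(\phi)\ge\sum_C\mu_C\big(P(\phi|C)+1-Q(\phi|C)\big)
\ge R-K\sum_C\mu_C\delta_C.
\]
We have $\mu_C\le\frac12\sqrt{P(C)Q(C)}$. Lemma~\ref{lem:mart} and
Bernoulli's inequality therefore give
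$\sum_C\mu_C(1+k\delta_C^2/8)\le\frac12$. By the Cauchy--Schwarz
inequality,
\[
\Big(\sum_C\mu_C\delta_C\Big)^2\le R\sum_C\mu_C\delta_C^2
\le\frac8k\,R\Big(\frac12-R\Big)\le\frac1{2k}.\qedhere
\]
\end{proof}

We record one more consequence of Lemma~\ref{lem:mart}. For
$0<\delta_0\le1$,
\begin{equation}\label{eq:tail}
\E_P\big[\sqrt\Lambda\,\one\{\delta(\bx)>\delta_0\}\big]
\le(1+\delta_0^2/8)^{-k}\le e^{-k\delta_0^2/9}.
\end{equation}

\section{Proofs of Corollaries~\ref{cor:roc}
and~\ref{cor:learn}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:roc}]
The pairs (false alarm rate, miss rate) of mixtures of threshold tests
of $\Lambda$ form a compact convex set. Suppose that none of them is
coordinatewise at most $(\alpha+\eps,1-\beta+\eps)$. Then some linear
functional with nonnegative coefficients is strictly larger on the set
than at this point. By compactness the coefficients can be taken
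positive, which contradicts Theorem~\ref{thm:main}. The ROC curve of
$\Lambda$ is concave, since $\Lambda$ is the likelihood ratio of the
cell, so the first claim follows. By concavity it extends to mixtures
of $K$-explainable classifiers. Integrating over $\alpha$ gives the
second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Theorem~\ref{thm:main} applies to the estimated model
$(\hat P,\hat Q)$. It remains to compare the risks of $\hat\psi_k$ and
of an optimal $\phi$ in the two models.

The binomial bound $\E[1/(N_v+1)]\le1/((N+1)P_j(v))$ and Jensen's
inequality give
\[
\E\,\mathrm{KL}(P_j\|\hat P_j)
\le\log\E\sum_v\frac{P_j(v)^2}{\hat P_j(v)}
\le\log\frac{N+|\X_j|}{N+1}\le\frac{|\X_j|}{N}.
\]
By Pinsker's inequality, the expected total variation distance between
$P$ and $\hat P$ is at most $\sqrt{n/(2N)}$. The same holds for $Q$,
and the first claim follows.

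For the second, note that $|\X_j|\le1/\mu$. By the multiplicative
Chernoff bound, with probability at least $1-\xi$ all $2n$ estimates
are within a factor $e^{\eps/k}$ of the truth. Lemma~\ref{lem:couple},
used in both directions, then shows that the risk of every
$k$-explainable classifier differs by at most $\eps$ between the
models.
\end{proof}

\section{Proof of Theorem~\ref{thm:jcc}}\label{app:jcc}

For a union of few additive rules, Lemma~\ref{lem:couple} can be
improved.

\begin{lem}\label{lem:union}
Let $U,V$ be product distributions with positive probabilities. Suppose
that, for all $j$, $V_j\le(1+\eta)U_j$ and
$\sum_v(V_j(v)-U_j(v))^2/U_j(v)\le\eta^2$. If $\phi$ is a union of $L$
additive $K$-rules, then
\[
V(\phi)-U(\phi)\le4\eta\sqrt{K\log(L+1)}.
\]
\end{lem}

\begin{proof}
Fix $t\in[0,1)$. Let $U^t$ be the product of the distributions
$U^t_j=(1-t)U_j+tV_j$, and take expectations under $U^t$. The function
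$s_j=(V_j-U_j)/U_j^t$ satisfies
\begin{equation}\label{eq:score}
\E s_j=0,\qquad s_j\le\eta,\qquad \E s_j^2\le\eta^2/(1-t).
\end{equation}
Let $s_j^*$ be the nonincreasing function on $[0,1]$ with the same
distribution as $s_j$, and put $g_j(a)=\int_0^as_j^*$. Then $g_j$ is
concave, nonnegative, and zero at $0$ and $1$. Also,
$\E[\one_Bs_j]\le g_j(U_j^t(B))$ for all $B\subseteq\X_j$.

For a set $A$ of records, let $A_{j,\bx}\subseteq\X_j$ be its section
when all features other than $j$ are fixed as in $\bx$. Define
$\Phi(A)=\sum_j\E\,g_j(U_j^t(A_{j,\bx}))$. Then
\begin{equation}\label{eq:deriv}
\frac{d}{dt}U^t(\phi)=\sum_j\E[\one_\phi\,s_j(x_j)]\le\Phi(\phi).
\end{equation}
Let rule $l$ be $\sum_{j\in S_l}f_{lj}(x_j)\ge\theta_l$, and let
$\phi^l$ be the union of the first $l$ rules. We bound
$\Phi(\phi^l)-\Phi(\phi^{l-1})$ one feature at a time.

If $j\notin S_l$, each section is either unchanged or becomes all of
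$\X_j$. The $j$th term does not increase.

If $j\in S_l$, list the levels by decreasing $f_{lj}$. In this order,
assign to them consecutive intervals $I_v\subseteq[0,1]$ of lengths
$U^t_j(v)$, and let $s_{lj}(v)$ be the average of $s_j^*$ over $I_v$.
By Jensen's inequality, $s_{lj}$ also satisfies \eqref{eq:score}. Each
section of rule $l$ is an initial segment of the list. Add its levels
in order to the section of $\phi^{l-1}$. When a new level $v$ is added,
all earlier levels are present, so the current measure is at least the
left endpoint of $I_v$. By concavity, $g_j$ increases by at most
$U^t_j(v)s_{lj}(v)$.

With $Y_l=\sum_{j\in S_l}s_{lj}(x_j)$, we have shown that
\[
\Phi(\phi^l)-\Phi(\phi^{l-1})\le\E[\one_{\phi^l\setminus\phi^{l-1}}Y_l].
\]
The sets $\phi^l\setminus\phi^{l-1}$ are disjoint and
$\Phi(\emptyset)=0$, so $\Phi(\phi)\le\E\max\{0,Y_1,\ldots,Y_L\}$.

For $0<\nu\le1/\eta$, the inequality $e^z\le1+z+z^2$ for $z\le1$ and
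independence give $\E e^{\nu Y_l}\le\exp(\nu^2K\eta^2/(1-t))$. Hence
\[
\Phi(\phi)\le\frac{\log(L+1)}{\nu}+\frac{\nu K\eta^2}{1-t}.
\]
If $\log(L+1)\le K$, take $\nu=\eta^{-1}\sqrt{(1-t)\log(L+1)/K}$ to get
$\Phi(\phi)\le2\eta\sqrt{K\log(L+1)/(1-t)}$. If $\log(L+1)>K$, the same
bound follows from $Y_l\le K\eta$. Now integrate \eqref{eq:deriv}.
\end{proof}

\begin{proof}[Proof of the theorem]
If $D\le k$, then $\psi_k^J$ is the Bayes classifier, so assume $D>k$.
Let $\delta_0=\eps/(16\sqrt{K\log(L+1)})$, and choose $C$ so that
$k\ge18\delta_0^{-2}\log(1/\eps)$. Write $h_j=h(P_j,Q_j)$. The test
$\psi_k^J$ has the least risk among all functions of the panel and the
answers up to $\tau$.

Suppose first that $h_j>\delta_0/3$ for some $j\notin J$. Then this
holds for all $j\in J$, and the panel alone gives
\[
R(\psi_k^J)\le\tfrac12\prod_{j\in J}(1-h_j^2/2)
\le\tfrac12e^{-k\delta_0^2/18}\le\eps.
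\]

Now suppose that $h_j\le\delta_0/3$ for all $j\notin J$. Let $t\ge0$ be
the first position at which $a_j(t)\le e^{\delta_0}$ for all
$j\notin J$. For $j\notin J$, let $U_j$ equal $c_j(t)P_j$ on $T_j(t)$
and $Q_j$ elsewhere. For $j\in J$, let $U_j=Q_j$. Then
$Q_j\le e^{\delta_0}U_j\le(1+2\delta_0)U_j$. The distance $h(U_j,P_j)$
is obtained from $h(Q_j,P_j)$ by merging levels, so it is at most
$h_j$. Thus $h(U_j,Q_j)\le2\delta_0/3$ for all $j$, and
\[
\sum_v\frac{(Q_j(v)-U_j(v))^2}{U_j(v)}
\le(1+e^{\delta_0/2})^2h(U_j,Q_j)^2\le4\delta_0^2.
\]
Lemma~\ref{lem:union} with $\eta=2\delta_0$ gives
$R(\phi;U)\le R(\phi)+\eps/2$.

Partition the records by the panel and the first $t$ answers, and let
$R_t$ be the least risk of a function of this partition. Each part has
the same probability under $U$ and $Q$, and $U/P$ is constant on it.
Therefore $R_t$ is the Bayes risk for $(P,U)$, and
$R_t\le R(\phi)+\eps/2$.

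Finally, consider the best function of the panel and the first
$\min\{\tau,t\}$ answers. Its risk is at least $R(\psi_k^J)$. The parts
with $\tau\ge t$ belong to the previous partition and contribute at
most $R_t$. On the other parts there are $k$ findings and
$\delta(\bx)>\delta_0$, because $r_s>e^{\delta_0}$ for all $s\le t$.
Bounding a minimum by the geometric mean and using \eqref{eq:tail}, we
see that they contribute at most
$\frac12e^{-k\delta_0^2/9}\le\eps/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $a=\lfloor\sqrt{K\ell}/8\rfloor$ and $\delta=1/a$. Then $a\le K/8$,
$\delta\le16/\sqrt{K\ell}$ and $K\delta^2\le1$. Take $D=KL$,
$P_j(1)=1/2$ and $Q_j(1)=(1+\delta)/2$.

(a) On a block of $K$ features, consider the rule
$\sum_jx_j\ge K/2+a$. Let $p$ and $q$ be its probabilities under $P$
and $Q$. Where the rule holds, the likelihood ratio of the block is at
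least
\[
(1-\delta^2)^{K/2}\Big(\frac{1+\delta}{1-\delta}\Big)^a
\ge e^{2a\delta-K\delta^2}\ge e,
\]
so $q\ge ep$. Hoeffding's inequality gives $p\le e^{-2}$.

For a lower bound on $p$, use the binomial distribution with $K$ trials
and mean $K/2+a$. Its mean is an integer, hence a median, and its
Kullback--Leibler divergence from the fair binomial is at most
$4a^2/K$. Data processing gives
$\frac12\log(1/p)-\log2\le4a^2/K$, so $p\ge\frac14e^{-\ell/8}\ge1/L$.

Use the rule on $\lfloor1/p\rfloor\le L$ disjoint blocks. The
probability of no alarm is at least $(1-p)^{1/p}\ge1/3$ under $P$, and
at most $e^{-e(1-p)}\le1/10$ under $Q$. The risk is at most
$\frac12(\frac23+\frac1{10})<0.39$.

(b) Each listed classifier can be evaluated by reading at most $k$
fixed features, and then reading features in a fixed order until $k$
ones have been seen or none remain. Under $P$, at most $3k$ features
are read on average. Since $\mathrm{KL}(P_j\|Q_j)\le\delta^2$, the
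chain rule and Pinsker's inequality give
$Q(\phi)-P(\phi)\le\delta\sqrt{3k/2}$. Now use
$R(\phi)=\frac12-\frac12(Q(\phi)-P(\phi))$.

Parts (c) and (d) follow from the same identity, by
Lemma~\ref{lem:union} with $\eta=\delta$ and by
Lemma~\ref{lem:couple}, respectively.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

We first analyze the vote for arbitrary nonnegative scores. Put
$z(\bx)=(\lp/\lm)\sum_b\pi_b\Lambda^b(\bx)$. The vote raises an alarm
with probability $F(z)=\Pr[Y\ge m]$, where $Y$ is Poisson with mean
$mz$. If this decision differs from $\one\{z\ge1\}$, then
$|Y-mz|\ge m|z-1|$. Since $\E|Y-mz|\le\sqrt{mz}$, Markov's inequality
gives
\begin{equation}\label{eq:vote}
|z-1|\cdot\big|F(z)-\one\{z\ge1\}\big|\le\sqrt{z/m}.
\end{equation}
For an alarm probability $f(\bx)$, define
$\mathcal R(f)=\lp+\lm\E_P[f(1-z)]$. Then
\begin{equation}\label{eq:excess}
\mathcal R(f)-\min\mathcal R
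=\lm\E_P\big[|z-1|\cdot|f-\one\{z\ge1\}|\big].
\end{equation}

\begin{proof}[Proof of the theorem]
Build all checklists with the common order of the levels. Let
$\tilde Q^b=\Lambda^bP$ and $\tilde Q=\sum_b\pi_b\tilde Q^b$. The
distribution $\tilde Q^b$ gives each cell $C$ of cluster $b$ the
probability $Q^b(C)$, and its conditional distribution there is
$P(\cdot|C)$. By elevated risk, $Q^b(\cdot|C)$ dominates $P(\cdot|C)$,
so $Q$ dominates $\tilde Q$.

Here $\mathcal R$ is the risk for $(P,\tilde Q)$, and $F(z(\bx))$ is
increasing by Proposition~\ref{prop:mono}. Using \eqref{eq:vote},
\eqref{eq:excess} and $\E_Pz=\lp/\lm$, we get
\[
\E R(\psi)\le\mathcal R(F(z))\le\min\mathcal R+\sqrt{\lp\lm/m}
\le\min\mathcal R+\eps/2.
\]

It remains to bound $\min\mathcal R$. Let $\phi$ be $K$-explainable and
$\delta_0=\eps/(4K)$. Among the cells of cluster $b$ with
$\delta_C>\delta_0$, let $G_b$ be the union of those with
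$\Lambda^b>1$, and $G_b'$ the union of the others. By \eqref{eq:tail},
\[
P(G_b)+Q^b(G_b')\le e^{-k\delta_0^2/9}\le\eps/(4M).
\]
Put $G=\bigcup_bG_b$. Applying \eqref{eq:cell} to the cells with
$\delta_C\le\delta_0$ gives
\[
\tilde Q^b(\phi\cup G)\ge Q^b(\phi)-K\delta_0-Q^b(G_b').
\]
Hence $\min\mathcal R\le R(\phi\cup G;\tilde Q)\le R(\phi)+\eps/2$.

Each test in the vote is $k$-explainable, and $m$ firing tests imply
the alarm. Thus $\psi$ is $mk$-explainable.
\end{proof}

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

We first show that a short network can compare a nonnegative additive
score with a threshold.

\begin{lem}\label{lem:net}
Let $W(\bx)=\sum_jw_j(x_j)$ with all $w_j\ge0$, let $\theta>0$, and let
$\gamma,\xi\in(0,1/2]$. There is a random network with paths of length
$u=O(\gamma^{-1}\log(1/\xi))$ and with $\mathrm{poly}(u)$ nodes whose
probability of firing on $\bx$ is an increasing function of $W(\bx)$.
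This probability is at most $\xi$ if $W(\bx)\le\theta/(1+\gamma)$, and
at least $1-\xi$ if $W(\bx)\ge(1+\gamma)\theta$.
\end{lem}

\begin{proof}
Let $\kappa=\gamma/4$ and $s=\lceil\kappa^{-1}\log(2/\xi)\rceil$. Let
$u$ be the least integer with $(1+\gamma)^u\ge1+2\gamma s/\xi$, and let
$H=\lceil\kappa^{-2}\log(2u/\xi)\rceil$. Layer $0$ has $s$ nodes,
layers $1,\ldots,u$ have $H$ nodes each, and consecutive layers are
completely joined. Independently, each edge receives each finding
$(j,v)$ with probability $1-e^{-w_j(v)/(H\theta)}$.

Fix $\bx$ and put $\zeta=W(\bx)/\theta$. Edges are open independently
with probability $1-e^{-\zeta/H}$, which proves monotonicity. Let $Z_t$
be the number of nodes of layer $t$ reached by open paths. Given $Z_t$,
the variable $Z_{t+1}$ is binomial with parameters $H$ and
$1-e^{-\zeta Z_t/H}$.

Let $\zeta=1/(1+\gamma)$. Then $Z$ is dominated by a branching process
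with $s$ ancestors and Poisson$(\zeta)$ offspring. The probability
$p_t$ that one ancestor has descendants in generation $t$ satisfies
$p_0=1$ and $p_{t+1}=1-e^{-\zeta p_t}$. From
$1/(1-e^{-y})\ge1/y+1/2$ we get $1/p_{t+1}\ge(1+\gamma)/p_t+1/2$.
Consequently,
\[
\Pr[Z_u>0]\le sp_u\le\frac{2\gamma s}{(1+\gamma)^u-1}\le\xi.
\]

Let $\zeta=1+\gamma=1+4\kappa$. We have
$\E[e^{-\kappa Z_{t+1}}|Z_t]\le e^{-\omega(Z_t)}$ for the increasing
function $\omega(y)=H(1-e^{-\zeta y/H})(1-e^{-\kappa})$. For
$0\le y\le\kappa H$, the inequality $1-e^{-x}\ge x(1-x/2)$ and
$\kappa\le1/8$ give
\[
\omega(y)\ge(1+4\kappa)(1-\kappa)(1-\kappa/2)\,\kappa y\ge\kappa y.
\]
Hence $\E[e^{-\kappa Z_{t+1}}|Z_t]\le e^{-\kappa Z_t}+e^{-\kappa^2H}$,
and
\[
\Pr[Z_u=0]\le\E e^{-\kappa Z_u}\le e^{-\kappa s}+ue^{-\kappa^2H}\le\xi.
\qedhere
\]
\end{proof}

The length of this network grows with the threshold. The main task is
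therefore to find nearly optimal additive scores whose thresholds are
linear in $K$.

\begin{proof}[Proof of the theorem]
It suffices to obtain excess risk $O(\eps)$ and then rescale $\eps$. We
may assume $\lambda^{\pm}\ge\eps$, since otherwise a constant
classifier will do. We may also assume $\pi_b\ge\eps/M$, since
replacing $\pi_b$ by $(1-\eps)\pi_b+\eps/M$ changes every risk by at
most $\eps$. Let $d=\eps/K$, and let $\phi$ be $K$-explainable.

\emph{Step 1: merging weak levels.} Fix $b$ and omit it from the
notation. By continuity, there is $f_j\in(0,1]$ such that
$Q_j'=\max\{(1-d)Q_j,f_jP_j\}$ sums to one. The set
$A_j=\{v:(1-d)Q_j(v)>f_jP_j(v)\}$ is an upper set of levels. With
$p=P_j(A_j)$ and $q=Q_j(A_j)$, we have $(1-d)q+f_j(1-p)=1$, and so
$p\le(1-d)q$.

Let $\bar Q_j$ equal $Q_j$ on $A_j$ and $c_jP_j$ elsewhere, where
$c_j=(1-q)/(1-p)$. The ratios $Q_j'/P_j$ and $\bar\rho_j=\bar Q_j/P_j$
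are increasing, and the minimum of $\bar\rho_j$ is $c_j$. Since
$\bar Q_j\ge Q_j'$ on $A_j$ and $\bar Q_j\le Q_j'$ elsewhere,
$\bar Q_j$ dominates $Q_j'$. By elevated risk, $Q_j$ dominates both
$\bar Q_j$ and $P_j$.

Put $g_j=1-(\E_P\sqrt{\bar\rho_j})^2$. Merging the levels of $A_j$ can
only decrease $g_j$, so
\begin{equation}\label{eq:info}
g_j\ge\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2
\ge\frac{(q-p)^2}{4q(1-p)}\ge\frac{d(1-c_j)}{4}.
\end{equation}
If $A_j$ is empty, both ends of \eqref{eq:info} are zero.

\emph{Step 2: discarding surplus features.} Call cluster $b$ {\em
separated} if $\sum_jg_j>2\log(M/\eps)$, and let
$\Gamma=2\log(M/\eps)+1$. For a separated cluster, retain a set of
features whose $g_j$ sum to a number in $(\Gamma-1,\Gamma]$. For its
other features reset $\bar Q_j=P_j$, so that $g_j=0$ and $c_j=1$. Then
reset $Q_j'=\bar Q_j$ for all $j$ in this cluster. Now
$\sum_jg_j\le\Gamma$ in every cluster, and the monotonicity and
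domination statements of Step~1 still hold.

Let $Q'^b$ and $\bar Q^b$ be the resulting products, and $Q'$ and
$\bar Q$ their $\pi$-mixtures. For a separated cluster, the set
$G_b=\{\bar Q^b>P\}$ satisfies
\[
P(G_b)+1-Q'^b(G_b)\le\prod_j\sqrt{1-g_j}\le\eps/M.
\]
For any other cluster, Lemma~\ref{lem:couple} gives
$Q'^b(\phi)\ge(1-d)^KQ^b(\phi)\ge Q^b(\phi)-\eps$. Adding the sets
$G_b$ to $\phi$, we see that the Bayes risk for $(P,Q')$ is at most
$R(\phi)+2\eps$. The Bayes classifier for this pair is increasing, and
$\bar Q$ dominates $Q'$. Therefore
\begin{equation}\label{eq:bayes}
\min_\chi R(\chi;\bar Q)\le R(\phi)+2\eps,
\end{equation}
where $\chi$ ranges over all classifiers.

\emph{Step 3: additive scores.} Let $\eta=\eps/(16\Gamma)$ and, for
each cluster, $\Lambda^b(\bx)=\prod_j\max\{\bar\rho_j(x_j),\eta\}$.
Since $\eta\le1/4$, we have
$P_j(\bar\rho_j<\eta)\le4h(P_j,\bar Q_j)^2\le8g_j$. It follows that
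\begin{equation}\label{eq:cap}
\Lambda^b\ge\bar Q^b/P,\qquad
\E_P\Lambda^b\le e^{8\eta\Gamma}\le1+\eps.
\end{equation}
Write $\log\Lambda^b=W^b-B^b$ with $B^b=-\sum_j\log\max\{c_j,\eta\}$.
Then $W^b$ is a sum of nonnegative increasing functions of single
features. By convexity, $-\log c\le2(1-c)\log(1/\eta)$ for
$c\in[\eta,1]$. Thus \eqref{eq:info} gives
\[
B^b\le\frac{8\Gamma\log(1/\eta)}{d}
=O\big(K\eps^{-1}\log^2(M/\eps)\big).
\]

\emph{Step 4: the classifier.} Run Algorithm~\ref{alg:vote} with these
scores and $m=\lceil\eps^{-2}\rceil$. If some $E_{b,m}$ exceeds
$mM/\eps$, which has probability at most $\eps$, output the classifier
that never raises an alarm. Otherwise test $(b,i)$ has the form
$W^b\ge\theta_{b,i}$, with $\theta_{b,i}\le B^b+\log(M^2/\eps^3)$.

Tests with $\theta_{b,i}\le0$ always fire. Replace each other test by
an independent network from Lemma~\ref{lem:net}, with
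$\gamma=\eps/\max\{1,\theta_{b,i}\}$ and $\xi=\eps/(mM)$. On a record
with $|W^b-\theta_{b,i}|\ge\eps$, the network agrees with the test
except with probability $\xi$. Paths have length
$O(K\eps^{-2}\log^3(M/\eps))$, and at most $m$ paths explain an alarm.
This gives the stated $k$. The networks have polynomial size, and open
paths are found by graph search. Each $f_j$ solves a piecewise linear
equation, so the whole construction is polynomial.

\emph{Step 5: the risk.} Use $z$, $F$ and $\mathcal R$ from
Appendix~\ref{app:mix}. The alarm probability $f(\bx)$ of our
classifier is increasing, and
\[
F(e^{-\eps}z)-2\eps\le f\le F(e^{\eps}z)+2\eps.
\]
Let $z'=e^{\pm\eps}z$. If $z$ and $z'$ are on different sides of one,
then $|z-1|\le|z-z'|$. If they are on the same side, \eqref{eq:vote}
applies at $z'$. In both cases,
\[
|z-1|\cdot\big|F(z')-\one\{z\ge1\}\big|\le|z-z'|+\sqrt{z'/m}
\le2\eps z+\eps\sqrt{2z}.
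\]
As $\lm\E_Pz\le1+\eps$, \eqref{eq:excess} gives
$\mathcal R(f)\le\min\mathcal R+O(\eps)$. By \eqref{eq:cap},
$\mathcal R(\cdot)\le R(\cdot\,;\bar Q)\le\mathcal R(\cdot)+\eps$.
Since $Q$ dominates $\bar Q$, we conclude from \eqref{eq:bayes} that
\[
\E R(\psi)\le\E R(\psi;\bar Q)\le\min_\chi R(\chi;\bar Q)+O(\eps)
\le R(\phi)+O(\eps).\qedhere
\]
\end{proof}

\end{document}
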